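# Sharp Attainment Guarantees for Robust Satisficing under Estimation Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust satisficing model built on linear regression must allow for error in both the coefficients and the residual distribution. The attainment feasibility theorem of Sim, Tang, Zhou and Zhu bounds the dissatisfaction of every decision that meets the target empirically by a constant $\Phi$ times the Lipschitz constant of the reward. We study how small $\Phi$ can be. Our lower bounds assume that the baseline estimator and the predicted samples are interior to their feasible sets. For the original ambiguity set, we find the best constant exactly and show that it can grow like the square root of the sample size, even for one factor evaluated at its sample mean. We then replace the covariance equations of that set by equally many other linear moment equations and obtain
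$$\Phi\le 1+\sqrt{L+1}+\kappa\sqrt{d+1}$$
for every full-rank sample. Here $L$ is the number of factors, $d$ is the dimension of the set from which they are chosen, and $\kappa$ is an extrapolation index that is itself a lower bound on $\Phi$. The best equations solve a robust linear optimization problem, and no convex restriction on the conditional residual means that can explain all outcomes does better. For every $\kappa>1$, the bound is optimal in the worst case within a factor of four. It is optimal within an additive $3/\sqrt{L-1}$ if, in addition, $d=0$ and $L-1\in\{4,16,64,\dots\}$.

*Key words:* Robust satisficing, attainment feasibility, estimation uncertainty, moment conditions, projection constants

## 1. Introduction

A manager who plans against a target needs to know how far performance can fall below it when the forecast is wrong. The idea of aiming at a satisfactory outcome goes back to Simon (1955), and Brown and Sim (2009) axiomatize decision criteria that express it. The robust satisficing model of Long et al. (2023) minimizes the largest shortfall per unit of Wasserstein distance from the empirical distribution. If a decision meets the target empirically, this ratio is at most the Lipschitz constant of the reward. Li et al. (2024, 2026) derive statistical guarantees for the model.

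Side information complicates the picture, because a perturbation of the data also moves the regression coefficients, and hence every predicted sample. Sim et al. (2021) capture this effect with an ambiguity set that ties the coefficients to the residual distribution through factor-residual covariances. Their central result, Theorem 2 of that paper, shows that the shortfall ratio is then at most $\Phi$ times the Lipschitz constant, for an explicit data-dependent $\Phi$. Related work treats prediction error in other ways. The journal version (Sim et al. 2025) solves a residual-based model and then fortifies it against estimation error in a second problem. Kannan et al. (2024) center ambiguity sets at regression residuals, and Zhao et al. (2026) calibrate a fixed predictor by conformal scores. We know of no smaller constant, and no lower bound, for the joint model.

In this paper, we first compute the best possible $\Phi$ for the ambiguity set of Sim et al. (2021), under an interiority assumption. This constant can be of order $\sqrt S$ for $S$ samples, and it diverges for i.i.d. Gaussian factors. Further progress therefore requires different moment equations. Our main result, Theorem 2, supplies equations for which $\Phi\le1+\sqrt{L+1}+\kappa\sqrt{d+1}$. The penalty, the baseline estimator and the number of equations stay the same. The sample enters the bound only through the extrapolation index $\kappa$, which equals one at the sample mean. Theorems 3 and 4 give lower bounds, which show that both terms are needed and that the dependence on dimension comes from convexity.

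Several ideas are borrowed. Downweighting extreme factors is the principle of bounded-influence regression (Krasker and Welsch 1982). The index $\kappa$ is a version of the $\ell_1$ sensitivity of Langberg and Schulman (2010). Our construction uses the optimal design lemma of Kiefer and Wolfowitz (1960) and is a finite form of the 2-summing extension argument for the Kadec and Snobar (1971) theorem (see Tomczak-Jaegermann 1989). Applying that theorem directly gives $1+(1+\kappa)\sqrt{L+1}$, in which $\kappa$ multiplies $\sqrt{L+1}$; our bound separates the two. Our hard samples are built from known vector configurations (Cameron and Seidel 1973, Fickus et al. 2012), of the kind used for projection constants by König (1985) and Foucart and Skrzypek (2017).

**Notation.** We write $[S]=\{1,\dots,S\}$ and $\bar y=(1,y)\in\mathbb R^{L+1}$ for $y\in\mathbb R^L$. Sums over $s$ and $j$ run over $[S]$ unless stated otherwise. The norm $\|\cdot\|$ on $\mathbb R^N$ is arbitrary, and $\|\cdot\|_*$ is its dual. Random variables carry a tilde and have finite means. An *array* is a family $(\mu_s)_{s\in[S]}$ of vectors in $\mathbb R^N$. The *slope* of a matrix $[a\ \ B]\in\mathbb R^{N\times(L+1)}$ is the block $B\in\mathbb R^{N\times L}$. Proofs are in Appendix B.

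## 2. The satisficer's model and its attainment constant

The data consist of outcomes $r_s\in\mathbb R^N$ and factors $v_s\in\mathbb R^L$, $s\in[S]$, where $L\ge1$. The sample has *full rank*, meaning that the $\bar v_s$ span $\mathbb R^{L+1}$. Put
$$m=\frac1S\sum_s v_s,\qquad \Sigma=\frac1S\sum_s(v_s-m)(v_s-m)^\top,\qquad V=\frac1S\sum_s\bar v_s\bar v_s^\top .$$
The current factors $y$ lie in a nonempty compact set $\mathcal Y\subseteq\mathbb R^L$ whose affine hull has dimension $d$. Thus $d=0$ when all factors are observed and none is chosen. Outcomes lie in a closed convex set $\mathcal Z$, and coefficient matrices lie in $\mathcal W\subseteq\mathbb R^{N\times(L+1)}$. The reward $f(x,\cdot)$ is $\Lambda(x)$-Lipschitz on $\mathcal Z$.

Let $\hat\epsilon(W,s)=r_s-W\bar v_s$. Fix a baseline estimator $\hat W\in\mathcal W$, with residuals $\hat\epsilon_s=\hat\epsilon(\hat W,s)$ and predicted samples $\hat z_s(y)=\hat W\bar y+\hat\epsilon_s$. As in Sim et al. (2021), we require $\sum_s\hat\epsilon_s=0$ and $\hat z_s(y)\in\mathcal Z$ for all $s\in[S]$ and $y\in\mathcal Y$.

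### Specifications of residual ambiguity

**Definition 1 (Specification).** A *specification* is a set $\mathcal C$ of arrays with zero sum that contains $\hat\epsilon=(\hat\epsilon_s)_s$. A pair $(W,\mathbb P)$, with $W\in\mathcal W$ and $(\tilde\epsilon,\tilde s)\sim\mathbb P$, is *admissible* if:

1. $\tilde s$ is uniform on $[S]$;
2. almost surely, $W\bar y+\tilde\epsilon\in\mathcal Z$ and $W\bar y+\hat\epsilon(W,\tilde s)\in\mathcal Z$ for all $y\in\mathcal Y$;
3. the array $(\mathbb E_{\mathbb P}[\tilde\epsilon\mid\tilde s=s])_s$ belongs to $\mathcal C$.

The specification is *exhaustive* if every array equals $(W\bar v_s+\mu_s)_s$ for some $W\in\mathbb R^{N\times(L+1)}$ and $\mu\in\mathcal C$.

An exhaustive specification excludes no outcomes. It only determines how they may be split into a regression part and a residual part.

For an admissible pair, define the perturbation of the data and the resulting perturbation of the prediction by
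$$\tilde\delta=\tilde\epsilon-\hat\epsilon(W,\tilde s),\qquad \tilde\Delta_y=W\bar y+\tilde\epsilon-\hat z_{\tilde s}(y).$$
Given a target $\tau$, the satisficer minimizes over her feasible decisions $(x,y)$ the *dissatisfaction*
$$\bar\rho(x,y)=\inf\Big\{k\ge0\ \Big|\ \tau-\mathbb E_{\mathbb P}[f(x,W\bar y+\tilde\epsilon)]\le k\,\mathbb E_{\mathbb P}\|\tilde\delta\|\ \text{ for all admissible }(W,\mathbb P)\Big\}.\tag{1}$$

**Definition 2 (Attainment constant).** The *attainment constant* $\Phi(\mathcal C)$ is the least $\Phi\ge0$ such that
$$\mathbb E_{\mathbb P}\|\tilde\Delta_y\|\le\Phi\,\mathbb E_{\mathbb P}\|\tilde\delta\|\quad\text{for all }y\in\mathcal Y\text{ and all admissible }(W,\mathbb P).\tag{2}$$
It is $+\infty$ if there is no such number.

If $\frac1S\sum_s f(x,\hat z_s(y))\ge\tau$, the shortfall in (1) is at most $\Lambda(x)\mathbb E_{\mathbb P}\|\tilde\Delta_y\|$. For every such decision, (2) therefore gives
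$$\bar\rho(x,y)\le\Phi\,\Lambda(x).\tag{3}$$

### Instruments

We call $g=(g_s)_{s\in[S]}$, with $g_s\in\mathbb R^L$, a system of *instruments* if
$$\frac1S\sum_s g_s=0,\qquad\frac1S\sum_s g_sv_s^\top=I.\tag{4}$$
The associated specification $\mathcal C_g$ imposes the equations
$$\mathbb E_{\mathbb P}[\tilde\epsilon]=0,\qquad \mathbb E_{\mathbb P}[\tilde\epsilon\,g_{\tilde s}^\top]=\frac1S\sum_s\hat\epsilon_sg_s^\top .\tag{5}$$
It is convex. It is also exhaustive: for an array $z$, take $W=[a\ \ B]$ with $B=\frac1S\sum_s(z_s-\hat\epsilon_s)g_s^\top$ and $a=\frac1S\sum_s z_s-Bm$. If $\hat W$ is the instrumental variables estimator for $g$, the right sides of (5) vanish, so (5) holds for every zero-mean residual independent of $\tilde s$.

The ambiguity set of Sim et al. (2021) is the case $g^{\rm cov}_s=\Sigma^{-1}(v_s-m)$. Their Theorem 2 states (2) and (3) with
$$\Phi^0=1+\max_{y\in\mathcal Y,\,s\in[S]}\sum_j\big|\bar v_s^\top V^{-1}(\bar y-\bar v_j)\big|.$$

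We use the following assumption only for lower bounds. Some assumption is needed there, since $\mathcal W=\{\hat W\}$ removes estimation uncertainty altogether.

**Assumption 1.** The estimator $\hat W$ is interior to $\mathcal W$, and $\hat z_s(y)$ is interior to $\mathcal Z$ for all $s\in[S]$ and $y\in\mathcal Y$.

## 3. Sharp attainment guarantees

### The exact constant

For instruments $g$, define
$$\phi_s(y)=1+\frac1S\sum_j|g_s^\top(y-v_j)|,\qquad \Phi_g=\max_{y\in\mathcal Y,\,s\in[S]}\phi_s(y).$$

**Theorem 1 (Exact attainment constant).** *For the specification $\mathcal C_g$, every admissible pair and every $y\in\mathcal Y$ satisfy*
$$\mathbb E_{\mathbb P}\|\tilde\Delta_y\|\le\mathbb E_{\mathbb P}\big[\phi_{\tilde s}(y)\|\tilde\delta\|\big].$$
*Hence $\Phi(\mathcal C_g)\le\Phi_g$. Under Assumption 1, $\Phi(\mathcal C_g)=\Phi_g$, and $\bar\rho(x,y)=\Phi_g$ for some $1$-Lipschitz reward, some $y\in\mathcal Y$ and some empirically attained target.*

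Write $\Phi^{\rm cov}$ for the value of $\Phi_g$ at $g^{\rm cov}$. Block inversion gives $\bar v_s^\top V^{-1}(\bar y-\bar v_j)=(g_s^{\rm cov})^\top(y-v_j)$, so that
$$\Phi^{\rm cov}=1+(\Phi^0-1)/S.$$
The factor $S$ may be only a matter of how $V$ is normalized in Sim et al. (2021). We therefore take the smaller number $\Phi^{\rm cov}$ as the benchmark. Under Assumption 1, no analysis of their ambiguity set can go below it.

### Choosing the instruments

**Definition 3 (Extrapolation index).** The *extrapolation index* is
$$\kappa=\max_{y\in\mathcal Y}\min\Big\{\|\lambda\|_\infty\ \Big|\ \frac1S\sum_s\lambda_s\bar v_s=\bar y\Big\}=\max_{y\in\mathcal Y}\max_{w\ne0}\frac{|w^\top\bar y|}{\frac1S\sum_s|w^\top\bar v_s|}.\tag{6}$$

The two expressions agree by linear programming duality. We always have $\kappa\ge1$, with equality if $\mathcal Y=\{m\}$. If every $y\in\mathcal Y$ is the average of at least a fraction $\alpha$ of the historical factors, then $\kappa\le1/\alpha$.

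**Theorem 2 (Attainment feasibility).** *For every full-rank sample and every nonempty compact $\mathcal Y$, there are instruments $g$, depending only on $v_1,\dots,v_S$ and $\mathcal Y$, such that*
$$\Phi_g\le U:=1+\sqrt{L+1}+\kappa\sqrt{d+1}.$$
*Under the specification $\mathcal C_g$, inequality (2) therefore holds with $\Phi=U$, and every decision with $\frac1S\sum_sf(x,\hat z_s(y))\ge\tau$ satisfies $\bar\rho(x,y)\le U\Lambda(x)$.*

The same instruments work for every outcome dimension, norm and baseline estimator. Let $\Phi^*=\min_g\Phi_g$ denote the minimum over all instruments. It is attained because $\Phi_g-1$ is a norm of $g$. The improvement over the benchmark can be arbitrarily large.

**Proposition 1.**

1. *Let $L=1$, $\mathcal Y=\{0\}$ and $S=2n^2+2$ for an integer $n\ge1$. Let the sample consist of $n$, $-n$, and $n^2$ copies each of $1$ and $-1$. Then $\Phi^{\rm cov}=(n+3)/2\ge\sqrt{S/8}$, whereas $\Phi^*\le2$.*
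2. *Fix $\mathcal Y$, and let the factors be i.i.d. with finite mean and not concentrated on a hyperplane. Almost surely, $\kappa$ has a finite limit as $S\to\infty$, so $\Phi^*$ stays bounded. If the factors also have finite variance and unbounded support, then $\Phi^{\rm cov}\to\infty$ almost surely.*

## 4. Limits of attainment guarantees

### Other specifications

One might hope to improve on instruments by using convex inequalities, or equations that mix the coordinates of the residual. The next result rules this out for exhaustive specifications.

**Theorem 3 (Optimality of instruments).** *Under Assumption 1:*

1. *every specification has $\Phi(\mathcal C)\ge\kappa$;*
2. *every convex exhaustive specification has $\Phi(\mathcal C)\ge\Phi^*$;*
3. *some exhaustive specification, in general nonconvex, has $\Phi(\mathcal C)\le2\kappa+3$.*

When $d=0$, the instruments of Theorem 2 are thus within an additive $1+\sqrt{L+1}$ of every specification, on every instance satisfying Assumption 1. The specification in part 3 gives a bound free of $L$ and $d$, but we do not claim that it leads to a tractable model.

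### Worst-case samples

Let $\Psi(L,d,\kappa)$ be the supremum of $\Phi^*$ over all sample sizes, full-rank samples and sets $\mathcal Y$ with the given values of $L$, $d$ and $\kappa$. Put $\beta_0=0$, and for $n\ge1$ put
$$\beta_n=\max\Big(\{1\}\cup\{q\text{ prime}: q^2+q\le n\}\cup\{2^i-2^{1-i}: i\ge1,\ 4^i\le n\}\Big).$$

**Theorem 4 (Sharpness).** *Let $L\ge1$, $0\le d\le L$, $\kappa>1$ and $d'=\max\{d,1\}$. Then*
$$1+\max\{\beta_{d'},\beta_{L-d'}\}+\kappa\beta_{d'}\ \le\ \Psi(L,d,\kappa)\ \le\ U.$$
*In particular:*

1. *$\Psi\ge U/4$;*
2. *for $d=0$ and for $d=L$, $\Psi/U\to1$ as $L\to\infty$, uniformly in $\kappa$;*
3. *for $d=0$ and $L=4^i+1$ with $i\ge1$, $U-\Psi\le3/\sqrt{L-1}$.*

## 5. Tractable robust satisficing models

The best instruments can be computed once, before the decision problem is solved.

**Proposition 2.** *The number $\Phi^*$ is the optimal value of*
$$\begin{aligned}\min_{g,\alpha,t}\quad&1+t\\ \text{s.t.}\quad&\alpha_{s1}\le g_s^\top y\le\alpha_{s2}&&\forall y\in\mathcal Y,\ s\in[S],\\ &\tfrac1S\textstyle\sum_j|\alpha_{si}-g_s^\top v_j|\le t&&\forall s\in[S],\ i\in\{1,2\},\\ &g\text{ satisfies (4).}\end{aligned}$$
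*If $\mathcal Y$ is a polytope given by vertices or inequalities, this is equivalent to a linear program of polynomial size. Moreover, if $f(x,\cdot)$ is convex, the constraint in (1) for $\mathcal C_g$ is equivalent to requiring*
$$\frac1S\sum_s\Big(f(x,W\bar y+\mu_s)+k\|\mu_s-\hat\epsilon(W,s)\|\Big)\ge\tau$$
*for all $W\in\mathcal W$ and $\mu\in\mathcal C_g$ such that $\tilde\epsilon=\mu_{\tilde s}$ meets the support condition of Definition 1.*

This is the robust counterpart in Theorem 4 of Sim et al. (2021), with new coefficients in $NL$ linear equations. Their adaptive linear models have $d=0$ and contain $\Phi$ as a parameter of the lifted ambiguity set. Their Proposition 2 and Theorem 6 use the moment equations only through (2), so those results can be applied with our instruments and $\Phi=1+\sqrt{L+1}+\kappa$.

Changing the specification changes the criterion (1). Our results compare worst-case guarantees, and we make no claim about which specification earns the larger out-of-sample reward.

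## A. An illustration in a newsvendor problem

For concave rewards with unrestricted support, the dissatisfaction has a closed form. It shows that the instruments affect the dissatisfaction itself, as well as its upper bound.

**Proposition 3.** *Let $\mathcal Z=\mathbb R^N$ and $\mathcal W=\mathbb R^{N\times(L+1)}$, and let $f(x,\cdot)$ be concave and Lipschitz. Put $h(e)=\lim_{t\to\infty}(f(x,0)-f(x,te))/t$. Under $\mathcal C_g$, if $(x,y)$ attains the target empirically, then*
$$\bar\rho(x,y)=\max_{s\in[S],\,\|e\|=1}\Big\{h(e)+\frac1S\sum_jh\big(g_s^\top(y-v_j)\,e\big)\Big\}.$$

Consider the newsvendor profit $f(x,z)=\pi\min\{x,z\}-cx$, with price $\pi>0$ and unrestricted demand. Then $h(e)=\pi\max\{-e,0\}$. If $\mathcal Y=\{m\}$, the numbers $g_s^\top(m-v_j)$ sum to zero over $j$, so Proposition 3 gives $\bar\rho=\pi(\Phi_g+1)/2$.

Take the sample of Proposition 1 with $n=20$, so that $S=802$ and $\Phi^0=8422$. The exact values are as follows.

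| Instruments | Attainment constant | Dissatisfaction |
|---|---|---|
| $g^{\rm cov}$ | $11.5$ | $6.25\,\pi$ |
| $g_s$ proportional to $\operatorname{sign}(v_s)$ | $2$ | $1.5\,\pi$ |

## B. Proof of results

Write $W-\hat W=[a\ \ B]$. The definitions give
$$\tilde\delta=\tilde\epsilon-\hat\epsilon_{\tilde s}+a+Bv_{\tilde s},\qquad\tilde\Delta_y=\tilde\delta+B(y-v_{\tilde s}).\tag{7}$$
Since $\mathcal Y$ is compact, Assumption 1 ensures that $W\in\mathcal W$ and that the support condition holds whenever $W-\hat W$ and $\tilde\epsilon-\hat\epsilon_{\tilde s}$ are uniformly small.

### Proof of Theorem 1

We state the lower bound in a form that will be used again.

**Lemma 1.** *Let $\mathcal B$ be a linear map from arrays to $\mathbb R^{N\times L}$ such that $\mathcal B((a+Bv_s)_s)=B$ for all $a$ and $B$. Let*
$$\mathcal C=\Big\{\mu:\ \sum_s\mu_s=0,\ \mathcal B(\mu-\hat\epsilon)=0\Big\}.$$
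*Denote by $\mathcal B_s(e)$ the value of $\mathcal B$ at the array with $Se$ in position $s$ and zero elsewhere. Under Assumption 1, for all $s\in[S]$, $y\in\mathcal Y$ and $\|e\|=1$,*
$$\Phi(\mathcal C)\ge1+\frac1S\sum_j\|\mathcal B_s(e)(y-v_j)\|.$$

*Proof.* Let $\tilde s$ be uniform, and let $A\subseteq\{\tilde s=s\}$ be an event of probability $p\in(0,1/S)$. For $t>0$, set
$$\tilde\delta=te\mathbf 1_A,\qquad B=pt\,\mathcal B_s(e),\qquad a=pte-Bm,$$
and put $W=\hat W+[a\ \ B]$ and $\tilde\epsilon=\hat\epsilon(W,\tilde s)+\tilde\delta$.

The conditional means of $\tilde\delta$ form the array with $Spte$ in position $s$ and zero elsewhere. This array and $(a+Bv_j)_j$ have the same sum and the same image under $\mathcal B$. By (7), the array of conditional means of $\tilde\epsilon$ lies in $\mathcal C$. The pair is therefore admissible for small $t$.

Put $b_j=\mathcal B_s(e)(y-v_j)$. Then $\mathbb E\|\tilde\delta\|=pt$ and $\tilde\Delta_y=te\mathbf 1_A+pt\,b_{\tilde s}$. On $A$ we have $\|\tilde\Delta_y\|\ge t-pt\|b_s\|$, and off $A$ we have $\|\tilde\Delta_y\|=pt\|b_{\tilde s}\|$. Hence
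$$\frac{\mathbb E\|\tilde\Delta_y\|}{\mathbb E\|\tilde\delta\|}\ge1+\frac1S\sum_j\|b_j\|-2p\|b_s\|.\tag{8}$$
Let $p\to0$. ∎

Now take an admissible pair for $\mathcal C_g$. Multiply the first identity in (7) by $g_{\tilde s}^\top$ and take expectations. By (4) and (5),
$$B=\mathbb E[\tilde\delta g_{\tilde s}^\top].\tag{9}$$
The second identity in (7) then gives
$$\mathbb E\|\tilde\Delta_y\|\le\mathbb E\|\tilde\delta\|+\frac1S\sum_j\big\|\mathbb E[g_{\tilde s}^\top(y-v_j)\,\tilde\delta]\big\|\le\mathbb E\big[\phi_{\tilde s}(y)\|\tilde\delta\|\big].$$

For the lower bound, apply Lemma 1 to $\mathcal B(\mu)=\frac1S\sum_s\mu_sg_s^\top$. Here $\mathcal B_s(e)=eg_s^\top$, so $\Phi(\mathcal C_g)\ge\Phi_g$.

Finally, choose $y$ and $s$ with $\phi_s(y)=\Phi_g$. Let $f(x,z)=-\min_j\|z-\hat z_j(y)\|$ and $\tau=0$. This reward is $1$-Lipschitz and attains the target empirically. In the construction of Lemma 1, take $t$ so small that $\|\tilde\Delta_y\|$ is at most half the distance between any two distinct predicted samples. The shortfall then equals $\mathbb E\|\tilde\Delta_y\|$. Thus (8) gives $\bar\rho(x,y)\ge\Phi_g$, and (3) gives equality. ∎

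### Proof of Theorem 2

We include the short proof of the following standard fact.

**Lemma 2 (Kiefer and Wolfowitz 1960).** *Let $\mathcal A\subseteq\mathbb R^n$ be compact, with linear span of dimension $r\ge1$. There is $M\in\operatorname{conv}\{bb^\top:b\in\mathcal A\}$ such that $(w^\top b)^2\le r\,w^\top Mw$ for all $b\in\mathcal A$ and $w\in\mathbb R^n$.*

*Proof.* By projecting $w$ onto the span, we may assume $r=n$. Let $M$ maximize the determinant over the convex hull, which is compact and contains a positive definite matrix. For $b\in\mathcal A$, the derivative of $\log\det((1-t)M+tbb^\top)$ at $t=0$ is $b^\top M^{-1}b-r$, and it is nonpositive. The Cauchy–Schwarz inequality completes the proof. ∎

Let $K=\{\frac1S\sum_s\lambda_s\bar v_s:\|\lambda\|_\infty\le1\}$. This set spans $\mathbb R^{L+1}$, and $\max_{b\in K}w^\top b=\frac1S\sum_j|w^\top\bar v_j|$. The set $K'=\{\bar y/\kappa:y\in\mathcal Y\}$ spans a space of dimension $d+1$, and $K'\subseteq K$ by (6). Put $c_1=\sqrt{L+1}$ and $c_2=\kappa\sqrt{d+1}$. Lemma 2, applied to $K$ and $K'$, gives matrices $M_1\succ0$ and $M_2\succeq0$ such that, for all $w$,
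$$\frac1S\sum_j|w^\top\bar v_j|\le c_1\sqrt{w^\top M_1w},\qquad\max_{y\in\mathcal Y}|w^\top\bar y|\le c_2\sqrt{w^\top M_2w}.$$
Let $M=(c_1M_1+c_2M_2)/(c_1+c_2)$. By concavity of the square root,
$$\frac1S\sum_j|w^\top(\bar y-\bar v_j)|\le(c_1+c_2)\sqrt{w^\top Mw}\qquad\forall y\in\mathcal Y,\ w\in\mathbb R^{L+1}.\tag{10}$$

Because $K'\subseteq K$, the matrix $M$ is a finite convex combination $\sum_i\nu_ib_ib_i^\top$ with $b_i\in K$. Write $b_i=\frac1S\sum_s\lambda_{is}\bar v_s$ with $|\lambda_{is}|\le1$, and define
$$G_s=M^{-1}\sum_i\nu_i\lambda_{is}b_i .$$
Then
$$\frac1S\sum_sG_s\bar v_s^\top=M^{-1}\sum_i\nu_ib_ib_i^\top=I.$$
Hence the vectors $g_s$ formed by the last $L$ coordinates of $G_s$ satisfy (4). Moreover,
$$G_s^\top MG_s=\sum_i\nu_i\lambda_{is}b_i^\top G_s\le\Big(\sum_i\nu_i(b_i^\top G_s)^2\Big)^{1/2}=(G_s^\top MG_s)^{1/2},$$
so $G_s^\top MG_s\le1$. Since $g_s^\top(y-v_j)=G_s^\top(\bar y-\bar v_j)$, inequality (10) yields $\Phi_g\le1+c_1+c_2=U$. The remaining claims follow from Theorem 1 and (3). ∎

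### Proof of Proposition 1

*Part 1.* We have $m=0$, $\sum_jv_j^2=4n^2$ and $\sum_j|v_j|=2n+2n^2$. Thus
$$\Phi^{\rm cov}=1+\frac{n(2n+2n^2)}{4n^2}=\frac{n+3}2 .$$
The instruments $g_s=S\operatorname{sign}(v_s)/\sum_j|v_j|$ satisfy (4) and have $\Phi_g=2$.

*Part 2.* Let $H_S(w)=\frac1S\sum_s|w^\top\bar v_s|$ and $H(w)=\mathbb E|w^\top\bar v_1|$. The hypotheses make $H$ a norm. By the strong law, almost surely $H_S\to H$ on a countable dense set, and the Lipschitz constants $\frac1S\sum_s\|\bar v_s\|_2$ are bounded. The convergence is therefore uniform on the unit sphere. By (6), $\kappa$ converges to $\max_{y\in\mathcal Y,\,w\ne0}|w^\top\bar y|/H(w)<\infty$.

Uniform convergence also gives $c>0$ with $H_S(w)\ge c\|w\|_2$ for all $w$ and all large $S$. Taking $w=(-y^\top g_s^{\rm cov},\,g_s^{\rm cov})$, we obtain
$$\Phi^{\rm cov}\ge c\max_s\|\Sigma^{-1}(v_s-m)\|_2 .$$
With finite variance, $m$ converges and $\Sigma$ converges to an invertible matrix. With unbounded support, $\max_s\|v_s\|_2\to\infty$ almost surely. ∎

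### Proof of Theorem 3

*Part 1.* Fix $w\neq0$ and a unit vector $e$. Take $\tilde\epsilon=\hat\epsilon_{\tilde s}$ and $W=\hat W+tew^\top$ with $t>0$ small. This pair is admissible, with $\tilde\delta=t(w^\top\bar v_{\tilde s})e$ and $\tilde\Delta_y=t(w^\top\bar y)e$. The claim follows from (6).

*Part 2.* We may assume $\Phi(\mathcal C)<\infty$. Let $\mathcal H$ be the space of arrays with zero sum, and put
$$\mathcal A=\{(B(v_s-m))_s:B\in\mathbb R^{N\times L}\},\qquad\mathcal D=\mathcal C-\hat\epsilon .$$
The set $\mathcal D\subseteq\mathcal H$ is convex and contains $0$. Exhaustiveness gives $\mathcal H=\mathcal D+\mathcal A$.

We first show that $\mathcal D\cap\mathcal A=\{0\}$. Suppose $(B(v_s-m))_s\in\mathcal D$. Take $W=\hat W+t[Bm\ \ {-B}]$ and
$$\tilde\epsilon=\hat\epsilon(W,\tilde s)=\hat\epsilon_{\tilde s}+tB(v_{\tilde s}-m).$$
By convexity, this pair is admissible for small $t>0$. It has $\tilde\delta=0$, so (2) and (7) force $B(y-v_s)=0$ for all $s$. Full rank gives $B=0$.

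Next we show that $\mathcal D$ is a subspace. The quotient map $Q:\mathcal H\to\mathcal H/\mathcal A$ maps $\mathcal D$ onto $\mathcal H/\mathcal A$. Suppose $c_1,c_2\in\mathcal D$ have the same image, and choose $c_3\in\mathcal D$ with $Qc_3=-Qc_1$. Both $(c_1+c_3)/2$ and $(c_2+c_3)/2$ lie in $\mathcal D\cap\mathcal A$, so $c_1=c_2$. Thus $Q$ is a bijection from $\mathcal D$ to $\mathcal H/\mathcal A$. Its inverse preserves convex combinations and maps $0$ to $0$, so it is linear. Hence $\mathcal D$ is a linear complement of $\mathcal A$ in $\mathcal H$.

Every array now has a unique representation $(a+Bv_s)_s+c$ with $c\in\mathcal D$. The map $\mathcal B$ that sends the array to $B$ represents $\mathcal C$ as in Lemma 1. Choose $e,e^*$ with $\|e\|=\|e^*\|_*=e^\top e^*=1$, and set $g_s=\mathcal B_s(e)^\top e^*$. For all $\alpha\in\mathbb R$ and $b\in\mathbb R^L$,
$$\frac1S\sum_s(\alpha+b^\top v_s)\,\mathcal B_s(e)=eb^\top,\qquad\text{so}\qquad\frac1S\sum_s(\alpha+b^\top v_s)\,g_s=b.$$
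This is (4). Since $\|\mathcal B_s(e)(y-v_j)\|\ge|g_s^\top(y-v_j)|$, Lemma 1 gives $\Phi(\mathcal C)\ge\Phi_g\ge\Phi^*$.

*Part 3.* Call a matrix $M$ a *best fit* of an array $c$ if it minimizes $\sum_s\|c_s-M\bar v_s\|$. Best fits exist, and adding $(M'\bar v_s)_s$ to an array shifts its best fits by $M'$. Let $\mathcal D$ consist of the zero-sum arrays that have a best fit with zero slope, and let $\mathcal C=\hat\epsilon+\mathcal D$. Subtracting a best fit from any array and then centering the result gives an element of $\mathcal D$. Hence $\mathcal C$ is an exhaustive specification.

For an admissible pair, put $\delta_s=\mathbb E[\tilde\delta\mid\tilde s=s]$. By (7), this array has a best fit $M$ with slope $B$. Comparing $M$ with the zero fit gives
$$\frac1S\sum_s\|M\bar v_s\|\le\frac2S\sum_s\|\delta_s\|\le2\,\mathbb E\|\tilde\delta\|.$$
By (6), $\|M\bar y\|\le\frac\kappa S\sum_s\|M\bar v_s\|$. Since $\tilde\Delta_y=\tilde\delta+M\bar y-M\bar v_{\tilde s}$, we obtain $\mathbb E\|\tilde\Delta_y\|\le(2\kappa+3)\mathbb E\|\tilde\delta\|$. ∎

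### Proof of Theorem 4

Call a random vector $\tilde u$ a *design* if its distribution is symmetric about zero and it is uniform on a finite list of vectors that spans the space. A design defines the norm $|b|_u=\mathbb E|b^\top\tilde u|$. If $\tilde u=(\tilde u',\tilde u'')$ consists of two independent designs, Jensen's inequality gives
$$|(b',b'')|_u\ge\max\{|b'|_{u'},|b''|_{u''}\}.\tag{11}$$

**Lemma 3.** *For each $n\ge1$, there is a design $\tilde u$ in $\mathbb R^n$ such that $\mathbb E\big[|\tilde g|_u\big]\ge\beta_n$ for every jointly distributed random vector $\tilde g$ with $\mathbb E[\tilde g\tilde u^\top]=I$.*

*Proof.* By (11), we may work in a dimension $\ell\le n$ and append independent random signs. Suppose that for each value $u$ of a design in $\mathbb R^\ell$ there is a random variable $\tilde\lambda$ with
$$|\tilde\lambda|\le1,\qquad\mathbb E[\tilde\lambda\tilde u]=cu,$$
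where $c$ does not depend on $u$. Then $|b|_u\ge c\,b^\top u$ for every $b$ and every value $u$. Hence $\mathbb E[|\tilde g|_u]\ge c\,\mathbb E[\tilde g^\top\tilde u]=c\ell$. We give one such design for each case in the definition of $\beta_n$.

*A sign.* For $\ell=1$ and $\tilde u=\pm1$, take $\tilde\lambda=u\tilde u$. This gives $c\ell=1$.

*An affine plane.* This is a randomly signed version of the construction of Fickus et al. (2012). Let $q$ be prime, and index the $\ell=q^2+q$ coordinates by the lines of $\mathbb F_q^2$. Choose a point $\tilde P$ uniformly. Let $\tilde u$ have independent random signs on the $q+1$ lines through $\tilde P$ and zeros elsewhere. Conditionally on $\tilde P=P'$, the mean of $\tilde u\tilde u^\top$ is the coordinate projection $D_{P'}$ onto the lines through $P'$. In particular, the values of $\tilde u$ span $\mathbb R^\ell$.

Fix a value $u$, associated with a point $P$. Set $\tilde\lambda=u^\top\tilde u$ if $\tilde P\ne P$, and $\tilde\lambda=u^\top\tilde u/(q+1)$ otherwise. Two distinct points lie on exactly one common line, so $|\tilde\lambda|\le1$. Each line through $P$ has $q-1$ other points, so
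$$\mathbb E[\tilde\lambda\tilde u]=\frac1{q^2}\Big(\sum_{P'\ne P}D_{P'}u+\frac{u}{q+1}\Big)=\frac1{q^2}\Big(q-1+\frac1{q+1}\Big)u=\frac u{q+1}.$$
Thus $c\ell=q$.

*Unbiased bases.* For $\ell=4^i$ with $i\ge1$, there are $\ell/2+1$ orthonormal bases of $\mathbb R^\ell$ such that vectors from different bases have inner product $\pm\ell^{-1/2}$ (Cameron and Seidel 1973, Calderbank et al. 1997). Let $\tilde u$ be uniform on these vectors and their negatives. Conditionally on the basis, $\tilde u\tilde u^\top$ has mean $I/\ell$. Set $\tilde\lambda=\sqrt\ell\,u^\top\tilde u$ if $u$ and $\tilde u$ come from different bases, and $\tilde\lambda=0$ otherwise. Then $c=\frac{\ell}{\ell+2}\,\ell^{-1/2}$, so
$$c\ell\ge\sqrt\ell-2/\sqrt\ell=2^i-2^{1-i}.\qquad∎$$

The upper bound in Theorem 4 is Theorem 2. For the lower bound, take independent designs $\tilde u'$ and $\tilde u''$ from Lemma 3 in dimensions $d'$ and $L-d'$, omitting the second if $d'=L$. Let $u_1,\dots,u_T$ be the list on which $\tilde u=(\tilde u',\tilde u'')$ is uniform.

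*The sample.* Since $\kappa>1$, every large integer $R$ satisfies $\kappa(1-1/R)\ge1$. For such $R$, put $S=RT$, with $v_s=Ru_s$ for $s\le T$ and $v_s=0$ otherwise. This sample has full rank. By symmetry of $\tilde u$, for all $\alpha$ and $b$,
$$\frac1S\sum_j|\alpha+b^\top v_j|=\Big(1-\frac1R\Big)|\alpha|+\mathbb E\Big|\frac\alpha R+b^\top\tilde u\Big|\ge\Big(1-\frac1R\Big)|\alpha|+|b|_u.\tag{12}$$

*The set $\mathcal Y$.* If $d\ge1$, let $\mathcal Y$ consist of the points $(y',0)$ with $y'$ in the ball of radius $\kappa$ for the norm dual to $|\cdot|_{u'}$. If $d=0$, then $\tilde u'=\pm1$, and we let $\mathcal Y=\{(\kappa,0,\dots,0)\}$. In both cases, $\mathcal Y$ has dimension $d$ and
$$\max_{y\in\mathcal Y}|b^\top y|=\kappa|b'|_{u'}.$$
By (11) and (12), for every $y\in\mathcal Y$,
$$|\alpha+b^\top y|\le|\alpha|+\kappa|b|_u\le\frac\kappa S\sum_j|\alpha+b^\top v_j|.$$
When $\alpha=0$ and $b''=0$, equality holds throughout for a suitable $y$. The extrapolation index is therefore exactly $\kappa$.

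*The bound.* For any instruments $g$, equation (4) gives $\frac1T\sum_{s\le T}g_su_s^\top=I$. Apply Lemma 3 to the two diagonal blocks of this identity and use (11) to obtain
$$\frac1T\sum_{s\le T}|g_s'|_{u'}\ge\beta_{d'},\qquad\frac1T\sum_{s\le T}|g_s|_u\ge\max\{\beta_{d'},\beta_{L-d'}\}.$$
Now apply (12) with $b=g_s$ and $\alpha=-g_s^\top y$, maximize over $y$, and average over $s\le T$. This gives
$$\Phi_g\ge1+\Big(1-\frac1R\Big)\kappa\beta_{d'}+\max\{\beta_{d'},\beta_{L-d'}\}.$$
Letting $R\to\infty$ proves the lower bound.

*Part 1.* We claim that $\beta_n\ge\sqrt{(n+1)/6}$ for $n\geq1$. This is clear for $n\le5$. For $n\ge6$, let $q$ be the largest prime with $q^2+q\le n$. Bertrand's postulate gives $n+1\le4q^2+2q\le6q^2$, which proves the claim. Consequently,
$$\beta_{d'}\ge\sqrt{(d+1)/6},\qquad\max\{\beta_{d'},\beta_{L-d'}\}\ge\sqrt{(L+1)/12},$$
and $\Psi\ge U/\sqrt{12}\ge U/4$.

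*Part 2.* The prime number theorem gives $\beta_n/\sqrt n\to1$. The lower bound is at least $1+\beta_{L-1}+\kappa$ for $d=0$, and it equals $1+(1+\kappa)\beta_L$ for $d=L$. Comparing term by term with $U$ proves the claim.

*Part 3.* With $\ell=L-1=4^i$, we have $U-\Psi\le\sqrt{\ell+2}-\sqrt\ell+2/\sqrt\ell\le3/\sqrt\ell$. ∎

### Proof of Proposition 2

The function $\alpha\mapsto\frac1S\sum_j|\alpha-g_s^\top v_j|$ is convex, so its maximum over an interval is attained at an endpoint. Every feasible point therefore has $\Phi_g\le1+t$. Conversely, given $g$, let $\alpha_{s1}$ and $\alpha_{s2}$ be the minimum and maximum of $g_s^\top y$ over $\mathcal Y$. Then $t=\Phi_g-1$ is feasible. For a polytope, the robust constraints can be imposed at the vertices or dualized, and the absolute values need $2S^2$ auxiliary variables.

For the last statement, replace $\tilde\epsilon$ by $\mathbb E[\tilde\epsilon\mid\tilde s]$. This preserves admissibility because $\mathcal Z$ is closed and convex. By Jensen's inequality, it does not increase $\mathbb E[f(x,W\bar y+\tilde\epsilon)+k\|\tilde\delta\|]$. It therefore suffices to impose the constraint for residuals that are functions of $\tilde s$. ∎

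### Proof of Proposition 3

The function $h$ is the recession function of $-f(x,\cdot)$. It is finite and sublinear, and for every $z$ the quotient $(f(x,z)-f(x,z+te))/t$ increases to $h(e)$ as $t\to\infty$. Let $k$ be the maximum in the statement. Since $h(e)+h(-e)\ge0$, we have $k\ge0$. By (7), (9) and Jensen's inequality, the shortfall of any admissible pair is at most
$$\mathbb E\,h(\tilde\Delta_y)\le\mathbb E\Big[h(\tilde\delta)+\frac1S\sum_jh\big(g_{\tilde s}^\top(y-v_j)\tilde\delta\big)\Big]\le k\,\mathbb E\|\tilde\delta\|.$$
Thus $\bar\rho(x,y)\le k$.

Conversely, fix $s$ and a unit vector $e$, and put $c_j=g_s^\top(y-v_j)$. The pair constructed in Lemma 1 is now admissible for every $t>0$. As $t\to\infty$, its shortfall divided by $\mathbb E\|\tilde\delta\|=pt$ converges to
$$\frac1p\,\mathbb E\,h\big((\mathbf 1_A+pc_{\tilde s})e\big)=h\big((1+pc_s)e\big)+\frac1S\sum_jh(c_je)-p\,h(c_se).$$
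Letting $p\to0$ and maximizing over $s$ and $e$ gives $\bar\rho(x,y)\ge k$. ∎
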